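# A Short Convergence Proof for Sharpness-aware Orthogonalized Momentum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware orthogonalized momentum algorithms (SOMA) run the Muon optimizer on gradients taken at perturbed weights. Geetika et al. recently bounded their convergence rate under Hölder smoothness and heavy-tailed noise. Their proof follows the standard route for normalized momentum: a descent lemma, an expansion of the momentum error into separately estimated terms, a bound on the initial gradient, and a $p$-th moment martingale inequality.

This paper gives a simpler proof. The momentum is compared with the gradient at *every* point at once, and this comparison survives a one-step induction. The remaining tools are the mean value theorem and a truncation of the noise, and no external lemma is used. With the same step size and momentum, we obtain the original bound with absolute constants and without two of its five terms. Like the original proof, ours uses that each minibatch is independent of the point at which it is evaluated. We show that the bound can fail without this condition, and that sample-wise smoothness can replace it.

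## 1 Introduction

Consider the training problem

$$\min_{W\in\mathbb R^{m\times n}}\big\{f(W):=\mathbb E_\xi[f(W;\xi)]\big\},$$

where $\xi$ is a random sample. Muon [2] keeps a momentum of stochastic gradients and moves along its approximate polar factor. Sharpness-aware minimization (SAM) [3] evaluates each gradient at weights displaced by a perturbation of radius $\rho$. Geetika et al. [1] combine the two in the SOMA framework. Their main theorem assumes a $\nu$-Hölder gradient and noise with a bounded $p$-th moment. It bounds the average nuclear norm of the gradient by a leading term of order $T^{-\nu(p-1)/\delta}$, where $\delta=(p-1)(\nu+1)+p$, together with further terms and a floor of order $\rho^\nu$.

The proof in [1] is the only proof of this theorem that we know. The shortest arguments we know for related results follow Cutkosky and Mehta [4], and adapting them to this theorem takes three kinds of work. First, one proves a descent lemma and carries its remainder. Second, one compares the momentum with the current gradient. This target moves, so the error is expanded into drift, perturbation bias, initialization and noise, each with its own estimate. Third, one bounds the noise by an inequality of von Bahr–Esseen or Burkholder–Davis–Gundy type.

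In this paper, a single invariant (Lemma 1) accounts for the descent remainder, the drift, the bias and the initialization. The noise is handled by the orthogonality of martingale increments after truncation (Lemma 2). The theorem then follows from one chain of inequalities. Section 5 states the result, and Appendix A contains its entire proof. Appendices B and C are complements on which that proof does not depend.

## 2 Related Work

**Sharpness-aware optimization.** Zhong et al. [6] study spectral perturbations for Muon empirically. Zhai et al. [7] analyze two sharpness-aware versions of Muon under bounded variance and sample-wise smoothness. Andriushchenko and Flammarion [8] distinguish SAM with independent batches from SAM with a shared batch, and assume smoothness of the individual losses for the latter. We meet the same distinction in Section 5.1.

**Muon and normalized momentum.** The argument of [4] was carried to general norms by Kovalev [9], and to inexact orthogonalization by Shulgin et al. [10] and Kim and Oh [5]. The proof in [1] builds on [5]. From [4] we keep the separation of the noise from the momentum, and the principle that a normalized step gains the gradient norm up to a multiple of the momentum error. From [5] we keep the treatment of the Newton–Schulz error. Concavity of $x^\nu$ is also used in [1].

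Two further ideas are familiar from nonsmooth optimization [17, 18]: using the gradient at an intermediate point of a step, and reading momentum as an average of nearby gradients. Our contribution is the invariant with a free test point and the proof it allows. We have not seen this invariant elsewhere.

**Convergence under heavy-tailed noise.** Normalized momentum without clipping is analyzed in [11, 12], and Muon in [13, 14, 15]. Of these, Iiduka [13] treats Hölder smoothness, and none includes a sharpness-aware perturbation. Viewing all samples of all minibatches as one martingale is standard; see, for example, [14]. The truncation in Lemma 2 is the classical device from the weak law of large numbers, used in a similar form by Bubeck et al. [16]. We claim no novelty for that lemma.

## 3 Problem Formulation

**Notation and setup.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. With $r:=\min\{m,n\}$,

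$$|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op},\qquad \|X\|_*\le\sqrt r\,\|X\|_F .$$

The polar factor satisfies $\|\mathrm{Ortho}(X)\|_{\rm op}\le1$ and $\langle X,\mathrm{Ortho}(X)\rangle=\|X\|_*$. The initial point $W_0$ is fixed, and $D:=f(W_0)-\inf f$ is finite.

**Newton–Schulz error.** Muon approximates the polar factor of its momentum $M_t$ by $O_t=\mathrm{NS}_q(M_t)$, the output of $q$ Newton–Schulz steps. As in [1, 5], let $\varepsilon_q<1$ be a uniform bound on $\|O_t-\mathrm{Ortho}(M_t)\|_{\rm op}$, and put $\chi_q:=1/(1-\varepsilon_q)$. We use only the consequences

$$\|O_t\|_{\rm op}\le1+\varepsilon_q\le2,\qquad \langle M_t,O_t\rangle\ge(1-\varepsilon_q)\|M_t\|_* .\tag{1}$$

## 4 Algorithm

The framework of [1] has a step size $\eta$, a momentum coefficient $\beta\in[0,1)$, a radius $\rho\ge0$ and a perturbation rule $\mathcal P_t$.

> **Algorithm 1 (SOMA framework [1]).** Set $M_0=0$. For $t=1,\dots,T$:
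>
> 1. Draw i.i.d. samples $\mathcal B_t=(\xi_{t,1},\dots,\xi_{t,B})$, independently of earlier iterations.
> 2. Form $E_t=\rho\,\mathcal P_t$ and $\overline G_t=\frac1B\sum_{j=1}^B\nabla f(W_{t-1}+E_t;\xi_{t,j})$.
> 3. Set $M_t=\beta M_{t-1}+\overline G_t$, $\;O_t=\mathrm{NS}_q(M_t)$ and $W_t=W_{t-1}-\eta O_t$.

The analysis in [1] takes $\|\mathcal P_t\|_{\rm op}\le1$. We allow $\|\mathcal P_t\|_{\rm op}\le2$, which also covers a Newton–Schulz error in the perturbation. Throughout, $\alpha:=1-\beta$, and $G_t$ is the gradient of the minibatch $\mathcal B_t$ at the unperturbed point $W_{t-1}$.

**Stale perturbations.** For $t\ge2$, SOMA itself uses $\mathcal P_t=\mathrm{NS}_q(\overline G_{t-1}-\gamma\alpha M_{t-1})$ with $\gamma\in(0,1)$. This depends only on the past, as do the rules of the variants OP-SOMA and MSOMA.

**Same-batch perturbations.** FP-SOMA and SpecSAM-Muon compute $\mathcal P_t$ from $G_t$. SOMA and OP-SOMA do so once, at the start, where $\mathcal P_1=\mathrm{NS}_q((1-\gamma\alpha)G_1)$.

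## 5 Convergence Analysis

We first fix the measure of stationarity and the assumptions.

**Definition 1 (Stationarity measure).** Let $\mathcal G_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*$.

**Assumption 1 ($(\nu,L)$-smoothness).** The function $f$ is differentiable, and for some $\nu\in(0,1]$ and $L>0$,

$$\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}^\nu\quad\text{for all }X,Y.$$

**Assumption 2 (Bounded $p$-th central moment).** For some $p\in(1,2]$ and $\sigma\ge0$, and every fixed $W$,

$$\mathbb E_\xi\nabla f(W;\xi)=\nabla f(W),\qquad\mathbb E_\xi\|\nabla f(W;\xi)-\nabla f(W)\|_F^p\le\sigma^p .$$

**Assumption 3 (Independent sampling).** The minibatch $\mathcal B_t$ is independent of $(E_1,\dots,E_t,\mathcal B_1,\dots,\mathcal B_{t-1})$.

Assumption 3 is not listed separately in [1]. There, the moment condition is stated for a sample independent of the point of evaluation. The proof then applies it at $W_{t-1}+E_t$, to conclude that the gradient errors are martingale differences. We make this use explicit because the theorem is false without some such condition (Proposition 2).

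To shorten the formulas, put

$$R:=\Big(\frac{LD^\nu}{T^\nu}\Big)^{1/(\nu+1)},\qquad S:=\frac{\sigma\sqrt r}{B^{1-1/p}},\qquad\delta:=(p-1)(\nu+1)+p,\qquad\theta:=\frac p\delta .$$

**Theorem 1 (SOMA under heavy-tailed noise).** *Under Assumptions 1–3, for every $\eta>0$ and $\beta\in[0,1)$, Algorithm 1 satisfies*

$$\mathcal G_T\le\chi_q\Big(\frac{2D}{\eta T}+8L\Big(\frac\eta\alpha\Big)^{\nu}+6S\alpha^{1-1/p}+4L\rho^\nu\Big).\tag{2}$$

*In particular, the parameters of [1],*

$$\eta=\Big(\frac{(1-\beta)D}{TL}\Big)^{1/(\nu+1)},\qquad\beta=1-\min\big\{1,(R/S)^{(\nu+1)\theta}\big\},\tag{3}$$

*with $\beta=0$ when $S=0$, give*

$$\mathcal G_T\le16\,\chi_q\max\big\{R^{1-\theta}S^\theta,\;R\big\}+4\,\chi_qL\rho^\nu .\tag{4}$$

**Remark 1 (Comparison of the statements).** We have $R^{1-\theta}=(LD^\nu/T^\nu)^{(p-1)/\delta}$. In our notation, Theorem 1 of [1] therefore reads

$$\mathcal G_T\le\chi_q\,\mathcal O\big(R^{1-\theta}S^\theta+R+\sqrt{rLD}\;Q\big)+\chi_qL\rho^\nu\,\mathcal O(1+Q),\qquad Q:=\frac{S^{p(\nu+1)/\delta}}{L^{p/\delta}D^{p\nu/\delta}\,T^{(2p-1-\nu)/\delta}} .$$

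Inequality (4) implies this for all $\nu,p,B,T$ and $\rho$, and shows that both terms containing $Q$ can be deleted.

**Remark 2 (Comparison of the proofs).** Each row below is a separate estimate in [1]. A direct adaptation of the recursion in [4, 9, 11] would also need a counterpart of each row.

| Source of error | Treatment in [1] | Treatment here |
|---|---|---|
| Curvature along a step | Hölder descent lemma | Lemma 1 at the mean value point |
| Drift | Unrolled sum over past iterates | Inductive step of Lemma 1 |
| Perturbation | Separate bias estimates | The same inductive step |
| Zero initial momentum | A second drift bound and a gradient-gap lemma | Base case of Lemma 1 |
| Noise | Minibatch moment bound and von Bahr–Esseen inequality | One truncation (Lemma 2) |

The gradient-gap inequality $\|\nabla f\|_F^2\le2L(f-\inf f)$ used in [1] can fail for $\nu<1$, as $f(w)=|w|^{1+\nu}$ shows near $0$. Our proof does not use it.

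**Corollary 1.** *Let Assumptions 1–3 hold.*

*(i) For $p=2$ and $\nu=1$, the parameters (3) give*

$$\mathcal G_T\le16\,\chi_q\max\Big\{\Big(\frac{r\sigma^2LD}{BT}\Big)^{1/4},\sqrt{\frac{LD}T}\Big\}+4\chi_qL\rho .$$

*(ii) Let $\delta':=(p-1)(\nu+1)+p\nu$. With $\alpha=\min\{1,(R/S)^{p(\nu+1)/\delta'}\}$ and $\eta=(\alpha^\nu D/(TL))^{1/(\nu+1)}$, inequality (4) holds with $\theta':=p\nu/\delta'$ in place of $\theta$.*

**Remark 3.** Part (i) recovers the bounded-variance bound derived in [1] and, at $\rho=0$, that of [5], without their term $\sigma r/\sqrt{BT}$. For $\nu<1$, part (ii) improves the leading rate from $T^{-\nu(p-1)/\delta}$ to $T^{-\nu(p-1)/\delta'}$.

### 5.1 Same-batch Analysis

The same proof covers the rules that violate Assumption 3, at the following cost.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) If every $f(\cdot;\xi)$ is $(\nu,L)$-smooth, then (2) and (4) hold for every perturbation rule, with their right-hand sides doubled.*

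*(ii) If $\xi$ is uniform on $N$ training samples and Assumption 3 holds for $t\ge2$, then (2) and (4) hold with the additional term $2\chi_q\sqrt r\,N^{1/p}\sigma/T$.*

Thus Theorem 1 applies directly to MSOMA. It applies to SOMA and OP-SOMA if $E_1$ is zero or is computed from a separate batch. Part (ii) covers their same-batch start, and part (i) covers all the variants. The next result shows that some qualification is unavoidable.

**Proposition 2.** *There is an absolute constant $\sigma$ with the following property. For every $T\ge1$ and $\rho>0$, there is a finite-sum problem on $\mathbb R^{1\times2}$ that satisfies Assumptions 1 and 2 with $\nu=L=1$, $p=2$ and $D=1/2$, on which SOMA with its same-batch start, $B=1$, exact orthogonalization and the parameters (3) has $\mathcal G_T\ge1/2$.*

On these problems the bound in Remark 1 would be $\mathcal O(T^{-1/4}+\rho)$. It therefore cannot hold for all same-batch rules under Assumptions 1 and 2 alone.

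## 6 Conclusion

The convergence theorem for the SOMA framework follows from one induction, one truncation and the mean value theorem. The simplification comes from leaving the point of comparison free, so that the momentum has no moving target to track. The argument also gives explicit constants and removes two terms from the bound.

## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been refereed or machine-checked.

---

# Supplementary Material

## A Convergence Analysis under Heavy-Tailed Noise

Write the scaled momentum as signal plus noise, $\alpha M_t=A_t+Z_t$, where $A_0=Z_0=0$ and

$$A_t=\beta A_{t-1}+\alpha\nabla f(W_{t-1}+E_t),\qquad Z_t=\beta Z_{t-1}+\alpha\big(\overline G_t-\nabla f(W_{t-1}+E_t)\big).$$

Put $h:=2\rho+2\eta/\alpha$, so that $\beta h+2\alpha\rho+2\eta=h$. The first lemma says that, up to a decaying term, $A_t$ behaves like a gradient taken within distance $h$ of $W_t$.

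**Lemma 1 (Invariant).** *For every $t\ge0$ and every $Y\in\mathbb R^{m\times n}$,*

$$\|A_t-\nabla f(Y)\|_*\le L\big(h+\|Y-W_t\|_{\rm op}\big)^\nu+\beta^tD/h .$$

*Proof.* For $t=0$, let $P=\mathrm{Ortho}(\nabla f(Y))$. The mean value theorem gives $X$ with $\|X-W_0\|_{\rm op}\le h$ and $h\langle\nabla f(X),P\rangle=f(W_0)-f(W_0-hP)\le D$. Hence

$$\|\nabla f(Y)\|_*=\langle\nabla f(Y),P\rangle\le L\|Y-X\|_{\rm op}^\nu+D/h\le L\big(h+\|Y-W_0\|_{\rm op}\big)^\nu+D/h .$$

For $t\ge1$, let $d=\|Y-W_{t-1}\|_{\rm op}$. By (1), $d\le2\eta+\|Y-W_t\|_{\rm op}$. The induction hypothesis, Assumption 1 and the concavity of $x^\nu$ give

$$\begin{aligned}\|A_t-\nabla f(Y)\|_*-\beta^tD/h&\le\beta L(h+d)^\nu+\alpha L(2\rho+d)^\nu\\&\le L(\beta h+2\alpha\rho+d)^\nu\le L\big(h+\|Y-W_t\|_{\rm op}\big)^\nu .\qquad\square\end{aligned}$$

**Lemma 2 (Noise).** *For every $t\ge1$, $\;\mathbb E\|Z_t\|_*\le3S\alpha^{1-1/p}$.*

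*Proof.* We may assume $\sigma>0$, since otherwise $Z_t=0$ almost surely. List the single-sample gradient errors of the first $t$ iterations in order as $z_1,\dots,z_{tB}$. Then $Z_t=\sum_kw_kz_k$ for deterministic weights with $0\le w_k\le w:=\alpha/B$ and $\sum_kw_k\le1$. Let $\mathbb E_k$ denote expectation given the samples before the $k$-th one and the perturbations up to and including its iteration. By Assumptions 2 and 3, $\mathbb E_kz_k=0$ and $\mathbb E\|z_k\|_F^p\le\sigma^p$.

Set $\tau=\sigma w^{-1/p}$, $\;u_k=z_k\mathbf 1\{\|z_k\|_F\le\tau\}$ and $v_k=z_k-u_k$. Then

$$\mathbb E\|u_k\|_F^2\le\tau^{2-p}\sigma^p=w\tau^2,\qquad\mathbb E\|v_k\|_F\le\tau^{1-p}\sigma^p=w\tau .$$

Now $z_k=(u_k-\mathbb E_ku_k)+(v_k-\mathbb E_kv_k)$. The martingale differences $u_k-\mathbb E_ku_k$ are orthogonal in $L^2$, and centering does not increase a second moment. Therefore

$$\mathbb E\|Z_t\|_F\le\Big(\sum_kw_k^2\,w\tau^2\Big)^{1/2}+2\sum_kw_k\,w\tau\le3w\tau=3\sigma(\alpha/B)^{1-1/p}.$$

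Multiplying by $\sqrt r$ bounds the nuclear norm. $\square$

### A.1 Proof of Theorem 1

**One step.** By Lemma 1, every $Y$ on the segment from $W_{t-1}$ to $W_t$ satisfies

$$\|\alpha M_t-\nabla f(Y)\|_*\le\Delta_t:=L(h+2\eta)^\nu+\beta^tD/h+\|Z_t\|_* .$$

We apply this first at the point $Y$ given by the mean value theorem, and then at $W_{t-1}$. Together with (1), it gives

$$\begin{aligned}\frac{f(W_{t-1})-f(W_t)}\eta=\langle\nabla f(Y),O_t\rangle&\ge(1-\varepsilon_q)\|\alpha M_t\|_*-(1+\varepsilon_q)\Delta_t\\&\ge(1-\varepsilon_q)\|\nabla f(W_{t-1})\|_*-2\Delta_t .\end{aligned}$$

**Averaging.** The left-hand sides sum to at most $D/\eta$, and $\sum_t\beta^tD/h\le D/(\alpha h)\le D/(2\eta)$. Taking expectations and using Lemma 2, we obtain

$$(1-\varepsilon_q)\,\mathcal G_T\le\frac{2D}{\eta T}+2L(h+2\eta)^\nu+6S\alpha^{1-1/p}.$$

Since $(h+2\eta)^\nu\le(2\rho+4\eta/\alpha)^\nu\le2\rho^\nu+4(\eta/\alpha)^\nu$, this proves (2).

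**Substituting the parameters.** If $D=0$, then (3) gives $\eta=0$, the iterates stay at a minimizer, and $\mathcal G_T=0$. Otherwise let $K=\max\{R^{1-\theta}S^\theta,R\}$. Since $(\nu+1)\theta(1-1/p)=1-\theta$, the choice (3) gives

$$L\Big(\frac\eta\alpha\Big)^\nu\le\frac{L\eta^\nu}\alpha=\frac D{\eta T}=R\,\alpha^{-1/(\nu+1)}=K,\qquad S\alpha^{1-1/p}\le R^{1-\theta}S^\theta\le K .$$

The first three terms in the bracket of (2) thus total at most $16K$, which proves (4). $\square$

## B Bounded Variance and Retuned Parameters

### B.1 Proof of Corollary 1

Part (i) is (4) with $\theta=1/2$, $R=\sqrt{LD/T}$ and $S=\sigma\sqrt{r/B}$. For part (ii) we may again assume $D>0$. The stated parameters give

$$L\Big(\frac\eta\alpha\Big)^\nu=\frac D{\eta T}=R\,\alpha^{-\nu/(\nu+1)}=\max\{R^{1-\theta'}S^{\theta'},R\},\qquad S\alpha^{1-1/p}\le R^{1-\theta'}S^{\theta'},$$

and the claim follows from (2). $\square$

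## C Same-batch Analysis

### C.1 Proof of Proposition 1

(i) Measure the noise at the unperturbed point, by setting $Z_t=\beta Z_{t-1}+\alpha(G_t-\nabla f(W_{t-1}))$. The minibatch $\mathcal B_t$ is independent of the earlier iterations, which determine $W_{t-1}$. The proof of Lemma 2 therefore applies, with the current perturbation left out of the conditioning.

The remainder $A_t=\alpha M_t-Z_t$ now satisfies $A_t=\beta A_{t-1}+\alpha H_t$, where $H_t=\nabla f(W_{t-1})+\overline G_t-G_t$. With $d=\|Y-W_{t-1}\|_{\rm op}$, sample-wise smoothness gives

$$\|H_t-\nabla f(Y)\|_*\le Ld^\nu+L(2\rho)^\nu\le2L(2\rho+d)^\nu .$$

So Lemma 1 and inequality (2) hold with $2L$ in place of $L$. This at most doubles the right-hand side of (2), and hence that of (4).

(ii) Let $\zeta=\overline G_1-\nabla f(W_0+E_1)$. By Assumption 2, each of the $N$ samples has gradient error at most $N^{1/p}\sigma$ in Frobenius norm at every point. Thus $\|\zeta\|_*\le\sqrt r\,N^{1/p}\sigma$. The proof of Lemma 2 applies to $Z_t-\alpha\beta^{t-1}\zeta$, which contains only errors from iterations $2,\dots,t$. Since $\sum_t\alpha\beta^{t-1}\le1$, the bound on the average of $2\,\mathbb E\Delta_t$ grows by at most $2\sqrt r\,N^{1/p}\sigma/T$. $\square$

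### C.2 Proof of Proposition 2

**Construction.** On $\mathbb R^{1\times2}$, all three norms equal the Euclidean norm $|\cdot|$, and $\mathrm{Ortho}(G)=G/|G|$ for $G\ne0$. Take $f(W)=|W|^2/2$ and $W_0=e:=(1,0)$.

Fix a smooth function $\phi$ supported in the unit disc with $\nabla\phi(0)=e$. Put $C=\max|\nabla\phi|\ge1$ and $\sigma=2C$. For any disc and any vector $v$, translating, rotating and scaling $\phi$ gives a bump supported in that disc whose gradient equals $v$ at the center and has norm at most $C|v|$ everywhere.

Choose unit vectors $y_1,\dots,y_k$ such that the $2k$ vectors $\pm y_j$ are distinct. The samples are the pairs $(j,s)$ with $1\le j\le k$ and $s=\pm1$. Put

$$X_{j,s}=e+\rho\,\mathrm{Ortho}(e+2sy_j).$$

These points are distinct, because each ray from the origin meets the circle of radius $2$ about $e$ exactly once. Choose disjoint discs centered at $e$ and at the points $X_{j,s}$. Let $\psi_j$ be the sum of three bumps, on the discs about $e$, $X_{j,1}$ and $X_{j,-1}$, with

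$$\nabla\psi_j(e)=2y_j,\qquad\nabla\psi_j(X_{j,s})=-s\sqrt k\,e .$$

Define $f(W;(j,s))=f(W)+s\psi_j(W)$. The noise has mean zero by symmetry in $s$. Its second moment $\frac1k\sum_j|\nabla\psi_j(W)|^2$ is at most $4C^2$ on the disc about $e$, and at most $C^2$ elsewhere. Assumptions 1 and 2 therefore hold.

**The trajectory.** If the first sample is $(j,s)$, then $G_1=e+2sy_j$. Hence $W_0+E_1=X_{j,s}$ and $\overline G_1=X_{j,s}-\sqrt k\,e$.

For $t\ge2$, the point $W_{t-1}+E_t$ is determined by the past and lies in at most one disc. The noise at step $t$ thus has norm above $2C$ with probability at most $1/k$. So, with probability at least $1-T/k$,

$$|\overline G_t|\le1+\eta T+\rho+2C\qquad\text{for }2\le t\le T .$$

The parameters (3) do not depend on $k$, and $\beta>0$ because $R=(2T)^{-1/2}<\sigma=S$. Now let $k\to\infty$ with $T$ and $\rho$ fixed. Uniformly on the event above, $M_t=-\beta^{t-1}\sqrt k\,e+\mathcal O(1)$ for $1\le t\le T$, so $O_t\to-e$ and $W_t\to(1+\eta t)e$. Since $\nabla f(W)=W$, we get $\liminf_{k\to\infty}\mathcal G_T\ge1$. Any sufficiently large $k$ gives the required problem. $\square$
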